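# A converse to the derivative criterion for linear openness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous mapping between Banach spaces whose Gateaux derivatives are uniformly surjective is open with a linear rate. We prove a converse, up to uniform approximation and a dummy variable. Let $g$ be a Lipschitz mapping from a separable Banach space $X$ into a separable Hilbert space. Its global rate of openness is the supremum of all $c$ such that $g$, regarded as a mapping on $X\times\ell_2$, is a uniform limit of locally Lipschitz, everywhere Gateaux differentiable mappings whose derivatives all have rate at least $c$. For finite-dimensional $X$, the approximating mappings have a common Lipschitz constant. As a consequence, there is a Lipschitz, everywhere Gateaux differentiable mapping of $\ell_2$ onto itself whose derivatives have uniformly bounded right inverses, but which has no continuous right inverse on any non-empty open set. Thus a question of I. Ekeland and É. Séré has a negative answer even for Lipschitz mappings.

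**Key Words.** linear openness, metric regularity, Gateaux derivative, Lipschitz quotient, uniform approximation, continuous right inverse

**AMS Subject Classification (2020)** 49J53, 47J07, 46G05, 46T20.

## 1 Introduction

Linear openness of a non-linear mapping is usually verified on an infinitesimal approximation. Graves' theorem uses one surjective operator, which has to approximate the mapping on a whole neighborhood. The results of J.-P. Aubin [1] and I. Ekeland [8] show that pointwise approximations suffice, provided that they are uniformly surjective. R. Cibulka and M. Fabian [5, Theorems 3.1–3.3] deduced several statements of this kind from a single metric criterion. In its simplest global form, the principle says that

$$\operatorname{Sur} f\ \ge\ \inf_x\ \operatorname{sur} Df(x) \tag{1}$$

for every continuous, Gateaux differentiable mapping $f$ between Banach spaces. Here $\operatorname{Sur} f$ is the global rate of openness. No continuity of the derivative is required.

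How far is this hypothesis from being necessary? Exact formulas for the rate are known in terms of the graphical derivative in finite dimensions [6] and of the contingent variation in general [11], but these objects are not linear. Surjective linear derivatives seem to be much more restrictive. For example, the planar mapping $\zeta\mapsto\zeta^2/|\zeta|$ is open with rate one, while a Fréchet differentiable planar mapping with invertible derivatives cannot branch [16].

A related question is whether the hypothesis gives more than openness. It gives a calm selection of the inverse [7, Theorem 5K.1]. Ekeland and Séré [9] asked whether it gives a continuous one. They proved that it does if $f$ is Lipschitz and its derivative satisfies a weak continuity condition.

We show that (1) has an exact converse once we allow uniform approximation and an infinite-dimensional dummy variable. Let $X$ be a separable Banach space, $Y$ a separable Hilbert space, and $g:X\to Y$ a Lipschitz mapping. For every $c\in(0,\operatorname{Sur}g)$ and every $\varepsilon>0$, we construct a locally Lipschitz, everywhere Gateaux differentiable $f:X\times\ell_2\to Y$ such that

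$$\|f(x,z)-g(x)\|\le\varepsilon\quad\text{and}\quad \operatorname{sur}Df(x,z)\ge c\qquad\text{for all }(x,z)\in X\times\ell_2. \tag{2}$$

If $\dim X<\infty$, then $f$ is globally Lipschitz. Hence any topological obstruction that occurs for a linearly open Lipschitz mapping, and survives approximation as in (2), also occurs under the derivative hypothesis. In this way we obtain Lipschitz counterexamples to the existence of continuous right inverses and to the stability of solvability under small continuous perturbations.

The closest approximation results known to us are those of D. Azagra and M. Cepedello Boiso [2] and of D. Azagra, T. Dobrowolski, and M. García-Bravo [3]. They approximate arbitrary continuous mappings on Hilbert spaces (and some other spaces) by smooth mappings with surjective derivatives, without a uniform lower bound on the rate. With such a bound, $C^1$ approximation is in general impossible; see the comment after Corollary 3.5.

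Section 2 collects the known tools. Section 3 contains the results and further comments on the literature.

**Notations and terminology.** All spaces are real and non-trivial. Closed balls are denoted by $B(x,r)$, and $B_X$, $S_X$ are the closed unit ball and the unit sphere of $X$. For $g:X\to Y$ we put

$$\operatorname{Sur}g:=\sup\{c>0:\ B(g(x),ct)\subset g(B(x,t))\ \text{ for all } x\in X,\ t>0\},$$

where $\sup\emptyset:=0$. For a linear operator $A$ we write $\operatorname{sur}A$. The space $X\times\ell_2$ carries the norm $(\|x\|^2+\|z\|^2)^{1/2}$. The symbol $D$ denotes the Gateaux derivative, and $\nabla$ the gradient in a Hilbert space variable.

A mapping on an open set is *of class* $\mathcal G$ if it is locally Lipschitz and Gateaux differentiable at every point. Such a mapping is Hadamard differentiable. Hence $\mathcal G$ is stable under composition and the chain rule holds.

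## 2 Background from regularity theory and smoothing

We start with the global form of Ioffe's criterion; see [10], [12], and [5, Proposition 2.1].

**Proposition 2.1.** *Let $g:X\to Y$ be a continuous mapping between Banach spaces and let $c>0$. Assume that, whenever $g(x)\ne y$, there is an $x'\in X$ with*

$$c\|x'-x\|<\|g(x)-y\|-\|g(x')-y\|. \tag{3}$$

*Then $\operatorname{Sur}g\ge c$.*

*Proof.* Given $x_0$ and $y$, Ekeland's variational principle yields an $x$ such that $c\|x-x_0\|\le\|g(x_0)-y\|$ and no $x'$ satisfies (3). Hence $g(x)=y$. □

If $\operatorname{sur}Dg(x)>c$, pick $h$ with $Dg(x)h=y-g(x)$ and $c\|h\|<\|y-g(x)\|$. Then $x':=x+th$ satisfies (3) for small $t>0$. This proves (1).

Next we recall smoothing by convolution; see, e.g., [14].

**Proposition 2.2.** *Let $X$ be a separable Banach space and let $\sigma>0$. There is a probability measure $\pi$ on $\sigma B_X$ such that, for every $L$-Lipschitz mapping $\psi$ from $X$ into a Banach space,*

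$$\tilde\psi(x):=\int\psi(x+h)\,d\pi(h)$$

*is $L$-Lipschitz, is of class $\mathcal G$, and satisfies $\|\tilde\psi-\psi\|\le L\sigma$ on $X$.*

*Proof.* Choose vectors $d_k$ with dense linear span and $\sum\|d_k\|\le\sigma$. Let $\pi$ be the law of $\sum t_kd_k$, where the $t_k$ are independent and have a smooth density supported in $[-1,1]$. For all $x$ and $n$, the mapping $\mathbb R^n\ni s\mapsto\tilde\psi(x+\sum_{k\le n}s_kd_k)$ is a convolution with a smooth kernel. So the directional derivatives of $\tilde\psi$ at $x$ exist and are linear on a dense subspace. Since $\tilde\psi$ is $L$-Lipschitz, it is Gateaux differentiable at $x$. The estimate is clear. □

We call $\tilde\psi$ the *$\sigma$-smoothing* of $\psi$. Our last tool is a version of the parallel transport mapping studied, for compact groups, in [17].

**Proposition 2.3.** *Let $E$ be an infinite-dimensional separable Hilbert space. There is a $1$-Lipschitz mapping $\Pi:\ell_2\to E$ of class $\mathcal G$, with values in $S_E$, such that for every $z$ and every $b\perp\Pi(z)$ there is a $\zeta$ with $D\Pi(z)\zeta=b$ and $\|\zeta\|\le\sqrt2\|b\|$.*

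*Proof.* Let $\mathfrak g$ be the Hilbert space of skew-adjoint Hilbert–Schmidt operators on $E$, and identify $\ell_2$ with $L_2([0,1],\mathfrak g)$. For $A$ in this space, let $U_A$ solve $U'=AU$, $U(0)=I$. The operators $U_A(t)$ are orthogonal. Fix $\omega_0\in S_E$ and put $\Pi(A):=U_A(1)\omega_0$. The identity

$$U_{A+B}(t)-U_A(t)=U_A(t)\int_0^tU_A(s)^{-1}B(s)U_{A+B}(s)\,ds$$

shows that $\Pi$ is $1$-Lipschitz and differentiable, with

$$D\Pi(A)B=U_A(1)\int_0^1U_A(s)^{-1}B(s)U_A(s)\omega_0\,ds .$$

Given $b\perp\omega:=\Pi(A)$, put $B_0:=\langle\omega,\cdot\rangle b-\langle b,\cdot\rangle\omega$ and $B(s):=U_A(s)U_A(1)^{-1}B_0U_A(1)U_A(s)^{-1}$. Then $\|B\|=\sqrt2\|b\|$ and $D\Pi(A)B=B_0\omega=b$. □

## 3 Approximation statements

Let $H$ be a Hilbert space with an orthonormal basis $e_0,e_1,\dots$. We write its elements as $w=(s,v)$, where $s=\langle w,e_0\rangle$ and $v\perp e_0$, and we put $Q(w):=s^2-\|v\|^2$. First, we show that the saddle point of $Q$ can be removed within the class $\mathcal G$.

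**Proposition 3.1.** *There are $\kappa_0>0$ and a Lipschitz function $P:H\to\mathbb R$ of class $\mathcal G$, with bounded support, such that $\|\nabla(Q+P)(w)\|\ge\kappa_0$ for every $w\in H$.*

*Proof.* Choose a smooth $\varphi$ with $\varphi'\ge1$, $\varphi(r)=r$ for $r\le1$, and $\varphi(r)=r^2$ for $r\ge2$. Put $G(w):=\varphi(\|w\|)Q(w)/\|w\|^2$ and $G(0):=0$. Writing $r=\|w\|>0$ and $s=r\cos\theta$, we have $G=\varphi(r)\cos2\theta$, and hence

$$\|\nabla G\|^2=\varphi'(r)^2\cos^22\theta+4(\varphi(r)/r)^2\sin^22\theta\ge1 .$$

We compose $G$ with two bi-Lipschitz homeomorphisms of $H$. Each of them fixes $0$, is a $C^1$ diffeomorphism of $H\setminus\{0\}$, and is the identity off a bounded set.

Let $j:(-1,\infty)\to(0,\infty)$ be the smooth inverse of $t\mapsto(t^2-1)/\sqrt{t^2+1}$. Let $h$ be the function

$$w\longmapsto\|w\|\,j\big(\langle w,e_1\rangle/(2\|w\|)\big),$$

extended by $0$ at the origin and multiplied by a smooth radial cut-off equal to $1$ near the origin. Then $h$ is Lipschitz and has bounded support. Choose $\beta>0$ with $\beta\operatorname{Lip}h\le1/2$. Our first homeomorphism is

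$$\Theta(s,v):=(s+h(\beta s,v),\,v).$$

Near $0$, the function $G\circ\Theta$ agrees with a positively homogeneous Lipschitz function $\Gamma$. By the choice of $j$,

$$\Gamma(0,v)=\tfrac12\langle v,e_1\rangle. \tag{4}$$

Let $R_n(t)$ be the rotation by the angle $t\pi/2$ from $e_n$ towards $e_{n+1}$, fixing the other basis vectors. Choose a smooth $\vartheta:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Put $U_\tau:=I$ for $\tau\le0$, and

$$U_\tau:=R_0(1)\cdots R_{n-1}(1)R_n(\vartheta(\tau-n))\quad\text{for } n\le\tau\le n+1,\quad n=0,1,\dots$$

This is a smooth path of orthogonal operators with bounded derivative. We have $U_\tau e_k=e_{k+1}$ for $\tau\ge k+1$. Thus $U_\tau$ converges strongly, as $\tau\to\infty$, to the shift $S:e_k\mapsto e_{k+1}$. Our second homeomorphism is

$$T(w):=U_{-\log\|w\|}w,\qquad T(0):=0 .$$

It preserves the norm, and its inverse is $w\mapsto U_{-\log\|w\|}^{-1}w$. The derivatives of both are bounded by $1+\sup\|U'_\tau\|$.

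Put $J:=G\circ\Theta\circ T$. This function is Lipschitz on bounded sets and equals $Q$ off a bounded set. On $H\setminus\{0\}$ it is $C^1$, with gradient bounded away from zero. For $w\neq 0$, (4) gives

$$\lim_{t\downarrow0}J(tw)/t=\lim_{\tau\to\infty}\Gamma(U_\tau w)=\Gamma(Sw)=\tfrac12\langle w,e_0\rangle .$$

So $J$ is Gateaux differentiable at $0$, with $\nabla J(0)=e_0/2$. Take $P:=J-Q$. □

The idea of a bi-Lipschitz mapping whose Gateaux derivative at one point is a shift is due to D.J. Ives and D. Preiss [13]. The function $P$ cannot be $C^1$, because $-(Q+P)$ has the mountain pass geometry but no Palais–Smale sequence.

The usual smoothing of a maximum mixes the derivatives of the competing functions, and these may cancel. The next statement gives a substitute. Whenever mixing occurs, the function $m-\|w\|^2$ has a derivative in the auxiliary variable $w$ that is bounded away from zero.

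**Proposition 3.2.** *For every $\eta\in(0,1/2)$ there are $\kappa>0$ and a function $m=m(a,b,w)$ of class $\mathcal G$ on $\mathbb R^2\times H$ such that, with $\alpha:=\partial m/\partial a$:*

*(i) $|m-\max\{a,b\}|\le\eta$ and $\|\nabla_wm\|\le\eta$;*

*(ii) $\alpha\in[0,1]$ and $\partial m/\partial b=1-\alpha$; moreover, $\alpha=1$ if $a\ge b+\eta$, and $\alpha=0$ if $b\ge a+\eta$;*

*(iii) if $\|\nabla_wm-2w\|\le\kappa$, then $\min\{\alpha,1-\alpha\}\le\eta$.*

*Proof.* We will construct a function $n(t,w)$ of class $\mathcal G$ such that $|\partial_tn|\le1$, both $n-|t|$ and $\nabla_wn$ are bounded, $\partial_tn=\operatorname{sign}t$ for large $|t|$, and, for some $\kappa'>0$,

$$\|\nabla_wn-2w\|\le\kappa'\quad\Longrightarrow\quad|\partial_tn|\ge1-\eta. \tag{5}$$

Then, for small $\varepsilon>0$, the function

$$m(a,b,w):=\frac{a+b}2+\varepsilon^2n\Big(\frac{a-b}{2\varepsilon^2},\frac w\varepsilon\Big)$$

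satisfies (i)–(iii) with $\kappa:=\varepsilon\kappa'$.

Choose $C^1$ functions $\chi,p,\sigma$ on $\mathbb R$ as follows.

- The function $\chi$ is odd, $0<\chi'\le1$, $|\chi|\le1-\eta/4$, and $\chi(s)=s$ for $|s|\le1-\eta/2$.
- We have $p(s)=2s^2$ for $|s|\le1$, and $p'(s)=0$ for $|s|\ge2$.
- Fix $t_0$ with $t_0\min_{[-2,2]}\chi'\ge\max|p'|+2$. The function $\sigma$ is odd, $0\le\sigma'\le1$, $\sigma(t)=t$ for $|t|\le t_0$, and $\sigma'(t)=0$ for $|t|\ge t_0+1$.

Let $P_\delta(w):=\delta^2P(w/\delta)$, with $\delta>0$ so small that $\|\nabla P_\delta\|\le\eta/2$. Then $\|\nabla(Q+P_\delta)\|\ge\kappa_0\delta$. Define

$$n(t,(s,v)):=|t|-|\sigma(t)|+\sigma(t)\chi(s)+p(s)+P_\delta\big(s+\tfrac12\sigma(t),v\big).$$

This function is of class $\mathcal G$, and

$$\partial_tn=(1-\sigma'(t))\operatorname{sign}t+\sigma'(t)\big[\chi(s)+\tfrac12\partial_sP_\delta\big]. \tag{6}$$

All the required properties except (5) are now clear.

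Fix a positive $\kappa'<\min\{1,\kappa_0\delta\}$ and assume that $\|\nabla_wn-2w\|\le\kappa'$. If $|s|\le1-\eta/2$, then

$$\nabla_wn-2w=\nabla(Q+P_\delta)\big(s+\tfrac12\sigma(t),v\big),$$

which is impossible. So $|s|>1-\eta/2$. The bracket in (6) therefore has the sign of $s$ and modulus at least $1-\eta$. This proves (5) for $|t|\le t_0$.

If $t>t_0$ and $s<0$, then

$$\partial_sn-2s=\sigma(t)\chi'(s)+p'(s)-2s+\partial_sP_\delta\ge1,$$

as one sees by treating $s\le-2$ and $s>-2$ separately. This is again impossible. The case $t<-t_0$, $s>0$ is excluded in the same way. Thus $s$ and $t$ have the same sign when $|t|>t_0$, and (5) follows from (6). □

Now we can prove the main result.

**Theorem 3.3.** *Let $X$ be a separable Banach space, let $Y$ be a separable Hilbert space, and let $g:X\to Y$ be Lipschitz. Then $\operatorname{Sur}g$ equals the supremum of all $c>0$ with the following property: for every $\varepsilon>0$ there is a mapping $f:X\times\ell_2\to Y$ of class $\mathcal G$ satisfying (2).*

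*If $\dim X<\infty$ and $0<c<\operatorname{Sur}g$, then $f$ can be chosen Lipschitz, with a constant independent of $\varepsilon$.*

*Proof.* Suppose that $c$ has the property, and let $0<c''<c'<c$. Assume that $g(x)\ne y$, and take $f$ as in (2). By (1), there is a pair $(x',z')$ with $f(x',z')=y$ and $c'\|x'-x\|\le\|y-g(x)\|+\varepsilon$. Moreover, $\|g(x')-y\|\le\varepsilon$. For small $\varepsilon$, this gives (3) with the constant $c''$. Hence $\operatorname{Sur}g\ge c$.

For the converse, fix

$$0<c<c_1<c_2<c_3<\varrho<\operatorname{Sur}g$$

and a Lipschitz constant $L\ge1$ of $g$. Then $\varrho\le L$. It suffices to obtain (2) for *one* value of $\varepsilon$ depending only on these numbers. Indeed, we can apply that result to $g(t\,\cdot)/t$, $t>0$, and rescale back. Rescaling changes neither rates nor Lipschitz constants.

Equip $X\times Y$ with the maximum norm and put $\Omega:=\{(x,u)\in X\times Y:\|u\|<2\}$. We first express the openness of $g$ by a locally finite family of differentiable scalar functions.

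**Lemma 1.** *There are positive $\gamma$, $M$, and $\delta<1/4$, depending only on $L,\varrho,c_3$, an $L$-Lipschitz $\tilde g:X\to Y$ of class $\mathcal G$ with $\|\tilde g-g\|\le L$, and a finite or infinite sequence $r_1,r_2,\dots$ of functions of class $\mathcal G$ on $\Omega$ such that:*

*(a) $|r_n|\le M$ and $\|Dr_n\|\le M$;*

*(b) every point of $\Omega$ has a neighborhood on which all but finitely many $r_n$ equal $-1$;*

*(c) $\max_nr_n(x,u)\ge2\gamma$ whenever $\|u\|\ge1-\delta$;*

*(d) $\|D_xr_n(x,u)+D\tilde g(x)^*u\|\ge c_3$ whenever $r_n(x,u)\ge\gamma$.*

*If $\dim X<\infty$, the sequence is finite, with length bounded in terms of $X,Y,\delta$.*

*Proof.* Put

$$\gamma:=(\varrho-c_3)/4,\qquad\delta:=\gamma/(17L),\qquad\beta:=\delta^2/8,\qquad\Lambda:=2L+7L/\beta .$$

Let $\tilde g$ be the $\delta$-smoothing of $g$. Choose points $p_n=(x_n,u_n)\in\Omega$ forming a dense sequence if $\dim X=\infty$, and a maximal $\delta$-separated set otherwise. Pick $y_n\in S_Y$ with $\langle u_n,y_n\rangle=\|u_n\|$. Then pick $x_n'\in B(x_n,1)$ with

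$$g(x_n')=g(x_n)+\varrho y_n .$$

To each $n$ we assign one or two pairs $(O,a)$. If $\dim X<\infty$, let $O:=\Omega\cap B(p_n,\delta)$ and $a:=x_n'$. If $\dim X=\infty$, choose $x_n^*\in S_{X^*}$ vanishing at $x_1,\dots,x_n,x_n'$, and $d_n\in2B_X$ with $x_n^*(d_n)=1$. For each of the two signs, let

$$O:=\Big\{(x,u)\in\big(\Omega\cap B(p_n,\delta)\big)\setminus\bigcup_{i<n}B(p_i,\delta):\ \pm x_n^*(x)\ge0\Big\},\qquad a:=x_n'\pm\delta d_n .$$

Discard the pairs with $O=\emptyset$. In both cases the sets $O$ cover $\Omega$, and $\|x-a\|\le1+3\delta\le2$ on $O$. For each pair put

$$C:=\{(x+t(a-x),u):\ (x,u)\in O,\ 0\le t\le1\},$$

$$\psi(x,u):=(c_3+\gamma)\|x-a\|+\Lambda\,d((x,u),C).$$

The function $\psi$ is Lipschitz on $X\times Y$ with the constant $\ell:=L+\Lambda$. Let $\tilde\psi\ge0$ be its $\sigma$-smoothing, where $\ell\sigma\le\min\{L\delta,\gamma^2/(4L)\}$. Choose a $C^1$ function $\tau$ with $0\le\tau'\le1$, $\tau(t)=t$ for $t\ge0$, and $\tau(t)=-1$ for $t\le-2$. Define

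$$\phi(x,u):=\langle u,\tilde g(a)-\tilde g(x)\rangle-\tilde\psi(x,u),\qquad r:=\tau\circ\phi .$$

We check (a)–(d) for these functions $r$.

(a) Write $d:=d((x,u),C)$. Since $\|x-a\|\le2+d$, we have $\phi\le5L-7Ld/\beta$. Thus

$$r=-1\quad\text{wherever } d\ge\beta. \tag{7}$$

Where $d\le\beta$, we have $\|x-a\|\le3$. Hence (a) holds with $M:=6L+\ell$.

(c) Let $(x,u)\in O$ and $\|u\|\ge1-\delta$. Then $\|\tilde g(a)-\tilde g(x)-\varrho y_n\|\le5L\delta$ and $\langle u,y_n\rangle\ge1-3\delta$. Also $\tilde\psi(x,u)\le c_3+\gamma+4L\delta$. Therefore

$$\phi(x,u)\ge\varrho-c_3-\gamma-17L\delta=2\gamma .$$

(d) Let $r(x,u)\ge\gamma$. Then $r=\phi$ near $(x,u)$, and $\|x-a\|\ge\gamma/(2L)$. For $t\in[0,1]$, the mapping $(x,u)\mapsto(x+t(a-x),u)$ is non-expansive and maps $C$ into itself. Hence, on all of $X\times Y$,

$$\psi(x+t(a-x),u)\le\psi(x,u)-t(c_3+\gamma)\|a-x\| .$$

A translate of $\psi$ by a vector of norm at most $\sigma$ satisfies this inequality up to the error $2t\ell\sigma$. So does the average $\tilde\psi$. Consequently,

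$$\|D_xr+D\tilde g(x)^*u\|=\|D_x\tilde\psi\|\ge c_3+\gamma-2\ell\sigma/\|a-x\|\ge c_3 .$$

(b) Let $\dim X=\infty$. Consider a pair assigned to $n$, and let $i<n$. For $(x,u)\in O$ and $t\in[0,1]$, the distance of $(x+t(a-x),u)$ from $p_i$ is at least $\delta-2t$. Applying $x_n^*$ shows that it is also at least $t\delta$. So it is at least $\delta^2/4=2\beta$. By (7), all functions assigned to indices $n>i$ equal $-1$ on $B(p_i,\beta)\cap\Omega$. The interiors of these balls cover $\Omega$.

Finally, let $\dim X<\infty$. Then $\dim Y<\infty$, because the compact set $g(B_X)$ contains a ball. The function assigned to $n$ equals $-1$ off $B(p_n,3)$. Color the points $p_n$ so that distinct points of the same color are more than $7$ apart. A number of colors depending only on $X,Y,\delta$ suffices. Replace the functions of each color by their maximum, which locally coincides with one of them. □

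Next, we glue the functions $r_n$ together without losing (d).

**Lemma 2.** *There are an infinite-dimensional separable Hilbert space $W$, a function $\mu$ of class $\mathcal G$ on $\Omega\times W$, and a $1$-Lipschitz $\lambda:X\times Y\to[0,1/2]$ of class $\mathcal G$, positive on $X\times S_Y$, such that*

$$|\mu|\le M+1,\qquad\|D_{(x,u)}\mu\|\le M,\qquad\|\nabla_w\mu\|\le1, \tag{8}$$

*and, whenever $\big|\|u\|-1\big|\le\delta$,*

$$\|\nabla_w\mu-2w\|\le\lambda(x,u/\|u\|)\quad\Longrightarrow\quad\|D_x\mu+D\tilde g(x)^*u\|\ge c_2. \tag{9}$$

*If $\dim X<\infty$, then $\lambda$ can be taken to be a constant depending only on $X,Y,L,\varrho,c_2,c_3$.*

*Proof.* Put $\eta:=\min\{1/4,\gamma/3,(c_3-c_2)/(2M)\}$. Recursively, let

$$\eta_n:=2^{-n}\min\{\eta,\kappa_1,\dots,\kappa_{n-1}\},$$

and let $\kappa_n$ and $m_n$ be given by Proposition 3.2 for $\eta_n$. Then $\sum\eta_n\le\eta$ and $\sum_{k>n}\eta_k\le\kappa_n/2$.

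Let $W$ be the $\ell_2$-sum of copies of $H$, one for each $r_n$. Put

$$\mu_0:=r_0:=0,\qquad\mu_n:=m_n(\mu_{n-1},r_n,w_n).$$

By induction, $|\mu_n-\max_{i\le n}r_i|\le\eta$. Wherever $r_n=-1$, we thus have $\mu_{n-1}\ge r_n+\eta_n$. There, by (i) and (ii), $\mu_n-\mu_{n-1}$ is a function of $w_n$ alone, whose supremum norm and Lipschitz constant are at most $\eta_n$. In view of (b), the function $\mu:=\lim\mu_n$ exists and is of class $\mathcal G$. For a finite sequence, $\mu$ is its last term.

Fix a point of $\Omega\times W$. Let $\alpha_n$ be the corresponding value of $\partial m_n/\partial a$, and put $\alpha_0:=\eta_0:=0$ and $q_n:=\prod_{k>n}\alpha_k$. The chain rule gives

$$D_{(x,u)}\mu=\sum_{n\ge0}q_n(1-\alpha_n)Dr_n,\qquad\nabla_{w_n}\mu=q_n\nabla_wm_n .$$

The sum is a finite convex combination, so (8) follows.

Suppose that $\|u\|\ge1-\delta$, that $r_n(x,u)=-1$ for all $n>N$, and that

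$$\|\nabla_w\mu-2w\|\le\bar\kappa_N:=\tfrac12\min\{1,\kappa_1,\dots,\kappa_N\}.$$

Let $n$ be the largest index with $\alpha_n<1-\eta_n$. Then $0\le n\le N$ and $1-q_n\le\sum_{k>n}\eta_k$. Since $\alpha_n<1$, properties (i) and (ii) give $\mu_n\le r_n+2\eta_n$. For $k>n$ we have $\alpha_k>0$, and so $\mu_k\le\mu_{k-1}+2\eta_k$. Hence, by (c),

$$r_n\ge\mu-2\eta\ge\max_ir_i-3\eta\ge\gamma .$$

In particular, $n\ge1$. Moreover,

$$\|\nabla_wm_n-2w_n\|\le\bar\kappa_N+(1-q_n)\le\kappa_n .$$

Since $1-\alpha_n>\eta_n$, property (iii) forces $\alpha_n\le\eta_n$. Thus $Dr_n$ has weight at least $1-\eta$ in the convex combination. Now (d) yields

$$\|D_x\mu+D\tilde g(x)^*u\|\ge c_3-2M\eta\ge c_2 .$$

It remains to define $\lambda$. If $\dim X<\infty$, take $\lambda:=\bar\kappa_N$, where $N$ is the bound on the length from Lemma 1.

In general, (b) and the compactness of $[1-\delta,1+\delta]$ show that each point of $X\times S_Y$ has a neighborhood $V$ in $X\times Y$ and an integer $N$ such that

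$$r_n(x,te)=-1\quad\text{for } n>N,\ (x,e)\in V,\ |t-1|\le\delta .$$

By Proposition 2.2 and the Lindelöf property, there are $1$-Lipschitz functions $\lambda_i:X\times Y\to[0,1]$ of class $\mathcal G$, $i\in\mathbb N$, supported in such neighborhoods, whose positivity sets cover $X\times S_Y$. If $N_i$ are the corresponding integers, then $\lambda:=\sum_i2^{-i}\bar\kappa_{N_i}\lambda_i$ satisfies (9). □

Let $E$ be the Hilbert sum of $Y$ and $W$, with elements $v=(v_1,v_2)$. We now use $\mu$ to perturb the unit sphere of $E$, and we project the resulting hypersurface to $Y$.

**Lemma 3.** *There are constants $R,K$, depending only on $L,\varrho,c_1,c_2,c_3$, and a mapping $G:X\times(E\setminus\{0\})\to Y$ of class $\mathcal G$ with $\|G(x,v)-\tilde g(x)\|\le2R$ and with the following property. For all $x\in X$, $\omega\in S_E$, and $y\in B_Y$, there are $\xi\in X$ and $b\perp\omega$ such that*

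$$DG(x,\omega)(\xi,b)=y,\qquad\|\xi\|\le1/c_1,\qquad\|b\|\le K .$$

*If $\lambda$ is constant, then $DG$ is bounded on $X\times S_E$ in terms of $\lambda$ and the above numbers.*

*Proof.* For a small $\theta\in(0,1)$, put $R:=2/\theta^2$ and

$$k(x,v):=\|v\|^2-1-\theta^2\mu(x,v_1,v_2/\theta),\qquad\|v\|<2 .$$

Let $\Sigma$ be the zero set of $k$. By (8), we can choose $\theta$ so that the following hold.

- The last term in $k$ and its derivative in $v$ are bounded by $1/4$.
- If $(x,v)\in\Sigma$ and $\|v_2\|<\theta$, then $\big|\|v_1\|-1\big|\le\delta$ and $\|v_2\|<\|v_1\|$.
- The number $\nu:=1+\theta^2(M+1)+M/R$ satisfies $\nu\le2$ and $c_1\nu<c_2-LM/R$.

Then $k<0$ for $\|v\|\le1/2$ and $k>0$ for $\|v\|\ge3/2$. In between, the radial derivative of $k$ is at least $3/4$. So for each $v\ne0$ there is a unique $s(x,v)>0$ with $(x,s(x,v)v)\in\Sigma$, and $s$ is locally Lipschitz.

Since $k$ is Hadamard differentiable, every cluster value $d$ of the difference quotients of $s$ in a direction $(\xi,h)$ satisfies

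$$Dk(x,sv)(\xi,sh+dv)=0 .$$

This equation determines $d$ as a bounded linear function of $(\xi,h)$. Thus $s$ is of class $\mathcal G$, and at points of $\Sigma$ its derivative vanishes on $\ker Dk$. Define

$$F(x,v):=\tilde g(x)+R\,s(x,v)\,v_1 .$$

This mapping is positively homogeneous of degree zero in $v$, and $\|F-\tilde g\|\le2R$. Its derivative is bounded for $\|v\|\ge1$.

Fix $(x,v)\in\Sigma$ and $y\in B_Y$. Write $u:=v_1$ and $w:=v_2/\theta$, and put

$$\hat u:=u-\nabla_u\mu/R,\qquad x^*:=D_x\mu+D\tilde g(x)^*\hat u,\qquad q:=2w-\nabla_w\mu .$$

Then $\|\hat u\|\le\nu$. Given $\xi\in X$ and $h_2\in W$, let $h_1:=(y-D\tilde g(x)\xi)/R$ and $h:=(h_1,h_2)$. A direct computation gives

$$\theta^{-2}Dk(x,v)(\xi,h)=\langle\hat u,y\rangle-x^*(\xi)+\theta^{-1}\langle q,h_2\rangle. \tag{10}$$

Whenever (10) vanishes, we have $DF(x,v)(\xi,h)=y$. We make it vanish in one of three ways, writing $\lambda$ for $\lambda(x,u/\|u\|)$.

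1. If $\|w\|\ge1$, then $\|q\|\ge1$. We can take $\xi=0$ and $\|h_2\|\le2$.
2. If $\|w\|<1$ and $\|q\|>\lambda$, we can take $\xi=0$ and $\|h_2\|\le2/\lambda$. Here $\|v_2\|<\|v_1\|$.
3. If $\|w\|<1$ and $\|q\|\le\lambda$, then (9) gives $\|x^*\|\ge c_2-LM/R>c_1\nu$. We can take $h_2=0$ and $\|\xi\|\le1/c_1$.

In each case, $\|h_1\|\le(1+L/c_1)/R$.

We remove the factor $1/\lambda$ in the second case by a change of variables. Choose a smooth non-decreasing $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty]$. For $t\in(0,1)$ and $v\ne0$, put

$$A_t(v):=\Big(v_1,\ \big[t+(1-t)\chi(\|v_2\|/\|v_1\|)\big]v_2\Big).$$

This mapping is the identity where $\|v_2\|\ge2\|v_1\|$, and is linear where $\|v_2\|\le\|v_1\|$. It fixes $v_1$ and acts radially on $v_2$, with radial derivative at least $t$. Hence it is a positively homogeneous diffeomorphism of $E\setminus\{0\}$. Its inverse is $C^1$ jointly in $(t,v)$, and has derivative in $v$ bounded by a constant multiple of $1/t$. Also $\|v\|/3\le\|A_t(v)\|\le\|v\|$. Put

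$$\Xi(x,v):=A_{\lambda(x,v_1/\|v_1\|)}(v),\qquad G(x,v):=F\big(x,A^{-1}_{\lambda(x,v_1/\|v_1\|)}(v)\big),$$

interpreting both changes of variables as the identity when $v_1=0$. These mappings are of class $\mathcal G$. The mapping $G$ is homogeneous of degree zero in $v$, and

$$G(x,\Xi(x,v))=F(x,v). \tag{11}$$

Since $\lambda$ is $1$-Lipschitz, $D\Xi$ is bounded by an absolute constant for $1/2\le\|v\|\le3/2$. Where $\|v_2\|<\|v_1\|$, it maps $(0,(0,h_2))$ to $(0,\lambda h_2)$. So in all three cases, $\|D\Xi(x,v)(\xi,h)\|\le K/6$ for a suitable constant $K$.

Given $(x,\omega)\in X\times S_E$, choose $v$ such that $(x,v)\in\Sigma$ and $\Xi(x,v)=t\omega$ with $t>0$. Then $t\ge1/6$. Take $(\xi,h)$ as above, and let $b$ be the orthogonal projection of $t^{-1}D\Xi(x,v)(\xi,h)$ onto $\omega^\perp$. Then $\|b\|\le K$. Differentiating (11) and using homogeneity, we get $DG(x,\omega)(\xi,b)=y$.

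The last assertion follows from the bounds on $DF$ and $DA_t^{-1}$. □

To finish the proof of the theorem, take $\Pi$ from Proposition 2.3. Choose $T>0$ with $1/c_1+\sqrt2K/T\le1/c$, and put

$$f(x,z):=G(x,\Pi(Tz)).$$

Then $f$ is of class $\mathcal G$ and $\|f(x,z)-g(x)\|\le2R+L$. By Lemma 3, every $y\in B_Y$ has a preimage under $Df(x,z)$ of norm at most $1/c$. This is (2) with $\varepsilon=2R+L$.

If $\dim X<\infty$, then $Df$ is bounded in terms of $X$, $Y$, and the numbers fixed at the beginning. None of these changes when $g$ is rescaled. Theorem 3.3 is proved. □

**Remark 3.4.** (a) The dummy variable cannot be omitted in general. A mapping of class $\mathcal G$ on $\mathbb R^2$ is Fréchet differentiable. If its derivatives are invertible, it is a local homeomorphism [16]. If it is also at a bounded distance from $\zeta^2/|\zeta|$, then it is proper, and hence a homeomorphism. But it has degree two, a contradiction. We do not know whether the dummy variable is needed for $X=\ell_2$. Nor do we know whether $f$ can be globally Lipschitz when $\dim X=\infty$.

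(b) Some restriction on $Y$ is necessary. Lipschitz mappings with $\operatorname{Sur}g>0$ are the Lipschitz quotient mappings of [4]. By [15], there is one from $C[0,1]$ onto $\ell_1$. However, every bounded operator from $C[0,1]\times\ell_2$ into $\ell_1$ is compact, so none is surjective.

We turn to right inverses. A surjective operator $A$ between Hilbert spaces has a linear right inverse of norm $1/\operatorname{sur}A$. So the derivatives in the next two statements have linear right inverses of norm at most $2$.

**Corollary 3.5.** *There is an $L_0$ with the following property. For every $r>0$ there is an $L_0$-Lipschitz, everywhere Gateaux differentiable $f:\ell_2\to\mathbb R^2$, with $f(0)=0$ and $\operatorname{sur}Df\ge1/2$ everywhere, which has no continuous right inverse on the circle $\{|y|=r\}$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and let $g(\zeta):=\zeta^2/|\zeta|$, $g(0):=0$. This mapping is Lipschitz, surjective, and norm-preserving, and $\operatorname{sur}Dg=1$ off the origin. Proposition 2.1 gives $\operatorname{Sur}g\ge1$.

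Apply Theorem 3.3 with $c=1/2$ and $\varepsilon=r/3$, and subtract the value at the origin. We obtain $f$ on $\mathbb C\times\ell_2\cong\ell_2$ with $|f(\zeta,z)-g(\zeta)|<r$. Suppose that $y\mapsto(\zeta(y),z(y))$ is a continuous right inverse on the circle. Then $|g(\zeta(y))-y|<|y|$. So $\zeta$ does not vanish, and $g\circ\zeta$ has winding number one. But this number is twice the winding number of $\zeta$, a contradiction. □

In [9, Theorem 2], a continuous right inverse is obtained on a ball of explicit radius for Lipschitz, Gateaux differentiable mappings. Its hypothesis (ii) requires that an approximate right inverse chosen at $x$ remain one, in each fixed direction, at points near $x$. Corollary 3.5 shows that right invertibility at each point, with a uniform bound, cannot replace this hypothesis. Conversely, that theorem and the winding number argument show that $f$ in Theorem 3.3 cannot in general be $C^1$. Its derivative cannot even be continuous in the strong operator topology when $f$ is Lipschitz.

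For an infinite-dimensional range, the failure can occur at every value.

**Corollary 3.6.** *There is a Lipschitz, everywhere Gateaux differentiable $f:\ell_2\to\ell_2$, with $\operatorname{sur}Df\ge1/2$ everywhere, such that:*

*(a) for every $y\in\ell_2$ and every $\varepsilon>0$ there is a continuous $h:\ell_2\to\ell_2$, with values in a finite-dimensional subspace and $\sup\|h\|\le\varepsilon$, for which the equation $f(z)+h(z)=y$ has no solution;*

*(b) $f$ has no continuous right inverse on any non-empty open set.*

*Proof.* Consider the cone over the Hopf mapping,

$$\mathbb C^2\ni(a,b)\longmapsto\frac{(2a\bar b,\ |a|^2-|b|^2)}{\|(a,b)\|}\in\mathbb R^3,\qquad 0\longmapsto0 .$$

It is Lipschitz, surjective, and norm-preserving, and off the origin its derivative has singular values $1,2,2$. By Proposition 2.1, its rate is at least one. Let $g:\mathbb R^{16}\to\mathbb R^{12}$ be the product of four copies. Then $g$ is norm-preserving and $\operatorname{Sur}g\ge1$.

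Since $\pi_{15}(S^{11})=0$ (see [18]), there is a continuous $g_1:\mathbb R^{16}\to\mathbb R^{12}$ which agrees with $g$ off the open unit ball and maps the closed unit ball into $S^{11}$. Theorem 3.3 yields a Lipschitz $f_0:\mathbb R^{16}\times\ell_2\to\mathbb R^{12}$ of class $\mathcal G$ with

$$f_0(0)=0,\qquad\operatorname{sur}Df_0\ge1/2,\qquad\|f_0(x,z)-g(x)\|\le1/2 .$$

Put $h_0(x,z):=g_1(x)-g(x)$. Then $\|h_0\|\le2$ and $\|f_0+h_0\|\ge1/2$ everywhere.

Identify $\ell_2$ both with the $\ell_2$-sum of copies of $\mathbb R^{16}\times\ell_2$ and with the $\ell_2$-sum of copies of $\mathbb R^{12}$. Let $t_j:=j^{-1/2}$ and define

$$f\big((z_j)_j\big):=\big(t_jf_0(z_j/t_j)\big)_j .$$

This mapping is Lipschitz. By dominated convergence it is Gateaux differentiable, and its derivative is the direct sum of the operators $Df_0(z_j/t_j)$. Hence $\operatorname{sur}Df\ge1/2$.

Fix $y=(y_j)_j$ and $\varepsilon>0$. As $\sum t_j^2=\infty$, there is a $j$ with $\|y_j\|<t_j/2$ and $2t_j\le\varepsilon$. Let $h(z)$ have $j$-th block $t_jh_0(z_j/t_j)$ and all other blocks zero. The $j$-th block of $f+h$ has norm at least $t_j/2$ everywhere. This proves (a).

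Suppose that $s$ is a continuous right inverse of $f$ on $B(y,\varepsilon)$. The mapping $b\mapsto-h(s(y+b))$ sends the closed $\varepsilon$-ball of the $j$-th block into itself. By Brouwer's theorem it has a fixed point $b$. Then $z:=s(y+b)$ solves $f(z)+h(z)=y$, contrary to (a). This proves (b). □

By (1), the mapping in Corollary 3.6 is open with rate at least $1/2$. It therefore remains surjective under every perturbation with Lipschitz constant less than $1/2$. Statement (a) shows that this stability has no counterpart for small compact perturbations.
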